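# Mean shapes from eigenvectors: A classification of analytic invariant distances for configurations with many landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharya (2008) obtained the extrinsic mean reflection shape of $k$ landmarks in $\mathbb R^m$, under one equivariant embedding, from the eigenvectors of a matrix of order $k-1$. We consider all nondegenerate, orthogonally invariant distances on full rank shapes whose squares are real analytic. For a class of them, called separable, we compute the Fréchet mean set from one such eigendecomposition and a minimization over $m-1$ scalars, and give an exact criterion for uniqueness. When $k$ is large relative to $m$, this class cannot be enlarged. For $k\ge\max(2m+4,m+10)$, an exact algebraic formula for the mean under any other such distance must solve equations of degree at least $2k-2m-3$ if the squared distance is quadratic in the principal axes, and at least $2^{\lfloor (k-m-1)/3\rfloor}$ if it is not. For $m\ge3$ and the same $k$, the exponential bound holds for every distance of the kind considered on Kendall's shape space, and for Procrustes means. The bounds apply to arbitrarily concentrated data.

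*AMS (2000) subject classification.* Primary 62H35; Secondary 62H11, 12F10.

*Keywords and phrases.* Reflection shape, equivariant embedding, extrinsic mean, Procrustes mean, Galois group.

## 1 Introduction

Nonparametric analysis of landmark data usually summarizes a distribution of shapes by its Fréchet mean, the minimizer of the expected squared distance. Ease of computation is a main consideration in choosing the distance. For planar similarity shapes, the full Procrustes mean is a leading eigenvector (Kent (1994)), and it is also an extrinsic mean (Bhattacharya and Patrangenaru (2003)).

In higher dimensions, Bandulasiri and Patrangenaru (2005) and Dryden et al. (2008) identified a configuration with its mirror image, and embedded the resulting *reflection shape* by its Gram matrix. Bhattacharya (2008, Theorem 6.1 and Corollary 6.1) found the extrinsic mean for this embedding. One keeps the $m$ leading eigenvectors of the average Gram matrix and shifts their eigenvalues by a common amount. See Bandulasiri et al. (2009) for size-and-shape, and Huckemann (2012) for a comparison with other means.

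This article determines how far that theorem extends. We allow every nondegenerate invariant distance with analytic square on the full rank shapes. Theorem 4.1 computes the mean set for the *separable* distances, for all $k>m$. Theorem 4.2, the main result, assumes $k\ge\max(2m+4,m+10)$ and divides the distances into three classes. The degree of the equations needed to find the space spanned by the principal axes of the mean is

- exactly $k-1$ for separable distances;
- at least $2k-2m-3$ for the other quadratic distances;
- at least $2^{\lfloor (k-m-1)/3\rfloor}$ for all the rest.

In three dimensions with $k\ge19$, for example, Theorem 4.1 therefore covers every distance of this kind whose mean can be found from eigenproblems of order $k-1$. For $m\ge3$, all such distances on Kendall's shape space obey the exponential bound. So the identification of mirror images in the earlier work was unavoidable.

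The closest results known to us each treat a given distance. Euclidean projection onto an orthogonally invariant set of matrices reduces to a problem about the spectrum (Lewis and Malick (2008), Drusvyatskiy et al. (2017)), and the proof of Theorem 4.1 uses this standard idea. Lai et al. (2025) count the critical points of the Euclidean distance on matrix models of Grassmann, flag and Stiefel manifolds. Mixon et al. (2026) prove that the Fréchet mean for the quotient distance on $\mathbb R^d/\pm$ is NP-hard.

Galois groups were used to exclude exact formulas by Bajaj (1988) and Nistér et al. (2007). Our measure of difficulty is a variant of the *Galois width* of Duff (2025), who also found the Galois group of low rank matrix approximation. What is new here is the classification over all distances. It rests on showing that symmetry forces one of two model singularities to occur among linear combinations of Fréchet functions.

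Section 2 introduces the distances. Section 3 defines the width of a mean and gives a method for bounding it from below. Section 4 treats reflection shapes, and Section 5 treats Kendall's shapes and Procrustes means. Section 6 contains upper bounds and examples.

## 2 Invariant Distances on Shape Spaces

Put $n=k-1\ge m$. In Helmert coordinates, a preshape is an $m\times n$ matrix $z$ with $\operatorname{tr}zz'=1$. We consider only preshapes of rank $m$. Their orbits under left multiplication by $O(m)$ form the reflection shape space $R\Sigma_m^k$. Their orbits under $SO(m)$ form the full rank part $\Sigma_{0m}^k$ of Kendall's shape space. Let $M$ be either of these analytic manifolds. The group $O(n)$ acts on $M$ from the right.

Let $\Delta=\{s: s_1\ge\dots\ge s_m>0,\ \sum s_j=1\}$. Every shape has a preshape $\operatorname{diag}(\sqrt s)\,U$ with $s\in\Delta$ and $UU'=I$, and we write it as $x=[s,U]$. We call $s$ the *spectrum*. The rows $u_1,\dots,u_m$ of $U$, written as column vectors, are the *principal axes*. Where the $s_j$ are distinct, $(s,U)\mapsto[s,U]$ is a local diffeomorphism. The Gram matrix and the projection onto its range are
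$$A(x)=z'z=\sum_j s_ju_ju_j',\qquad \Pi(x)=\sum_j u_ju_j'.$$
Matrix norms are Frobenius norms unless marked otherwise.

**Definition 2.1.** A metric $\rho$ inducing the topology of $M$ is *regular* if it is $O(n)$-invariant, $\rho^2$ is real analytic near the diagonal, and $\rho^2(\cdot,x)$ has a positive definite Hessian at $x$ for each $x$. A regular distance is *analytic* if $\rho^2$ is real analytic on all of $M\times M$.

If $J$ is an analytic embedding into a Euclidean or Hilbert space, equivariant for an orthogonal representation of $O(n)$, then the extrinsic distance $\|J(x)-J(y)\|$ is analytic. The *mean set* of a distribution $Q$ is the set of minimizers of the Fréchet function $F(x)=\int\rho^2(x,y)\,Q(dy)$.

**Definition 2.2.** A distance on $R\Sigma_m^k$ is *separable* if, for $x=[s,U]$ and $y=[t,V]$,
$$\rho^2(x,y)=\alpha(s,t)-2\operatorname{tr}\big(G(x)G(y)\big),\qquad G(x)=\sum_{j=1}^m g_j(s)u_ju_j', \tag{2.1}$$
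where the $g_j$ are positive and continuous and $G(x)$ depends only on the shape $x$.

The Gram embedding has $g(s)=s$ and $\alpha(s,t)=|s|^2+|t|^2$.

Now let $n\ge2m$ and let $\rho$ be regular. Two pairs of frames with the same inner products are equivalent under $O(n)$. Hence
$$\rho^2([s,U],[t,V])=R(s,t,C),\qquad C=UV'=((c_{jl})).$$
Every $C$ with $\|C\|_{op}\le1$ occurs, as one sees from
$$U=(I,0,0),\qquad V=(C',(I-C'C)^{1/2},0). \tag{2.2}$$
By (2.2), $R$ is continuous, and for $\|C\|_{op}<1$ it is analytic wherever $\rho^2$ is.

We call $\rho$ *nonquadratic at* $p$ if there are pairs of shapes arbitrarily near $p$ with $\|C\|_{op}<1$ and third derivative $D_C^3R(s,t,C)\ne0$. We call $\rho$ *quadratic* if, for all $s,t,C$,
$$R(s,t,C)=\alpha(s,t)-2\sum_{j,l}\beta_{jl}(s,t)\,c_{jl}^2. \tag{2.3}$$
In that case, let $\mathcal G$ be the linear span of the $\mathbb R^m$-valued functions $s\mapsto(\beta_{1l}(s,t),\dots,\beta_{ml}(s,t))$, for $l\le m$ and $t\in\Delta$.

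**Proposition 2.1.** *Let $n\ge2m$ and let $\rho$ be analytic.*

*(a) On $R\Sigma_m^k$, either $\rho$ is quadratic or it is nonquadratic at every shape.*

*(b) On $\Sigma_{0m}^k$ with $m\ge3$, $\rho$ is nonquadratic at every shape.*

*(c) If $\rho$ is quadratic on $R\Sigma_m^k$, then $\beta_{jj}(s,s)>0$. If it is also not separable, then $\dim\mathcal G\ge2$.*

*Proof.* Suppose $\rho$ fails to be nonquadratic at some shape. Taking $C$ near $I$ in (2.2) shows that $D_C^3R$ vanishes on an open set of triples. By analytic continuation and continuity, $R(s,t,\cdot)$ is a polynomial of degree at most two for all $s,t$.

On $R\Sigma_m^k$, this polynomial is invariant under a change of sign of one row or one column of $C$. On $\Sigma_{0m}^k$, it is invariant under a change of sign of two rows or two columns. In the first case, and in the second if $m\ge3$, the only invariant monomials of degree at most two are $1$ and the $c_{jl}^2$. This gives (2.3) and proves (a). On $\Sigma_{0m}^k$, (2.3) would put a shape at distance zero from its mirror image, obtained by negating $u_1$. This proves (b).

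For (c), replace $u_j$ by a unit vector orthogonal to all the axes. This gives a different shape, at squared distance $2\beta_{jj}(s,s)$. So this number is positive.

Suppose $\dim\mathcal G=1$. Then $\beta_{jl}(s,t)=g_j(s)h_l(t)$. Symmetry of $\rho$ makes $h$ a multiple of $g$, and the multiple is positive, so we may take $h=g$. No $g_j$ vanishes. Since $\alpha(s,s)=2|g(s)|^2$,
$$\rho([s,U],[s,V])=\Big\|\sum_j g_j(s)u_ju_j'-\sum_j g_j(s)v_jv_j'\Big\|. \tag{2.4}$$
Thus $G$ depends only on the shape. At $s=(1/m,\dots,1/m)$, permuting the axes preserves the shape, so the $g_j$ agree there. As $\Delta$ is connected, they all have one sign, which we may take positive. Hence $\rho$ is separable. □

## 3 The Width of a Fréchet Mean

Let $\rho$ be regular. Each $p\in M$ has a compact convex coordinate neighborhood $\mathcal C$ such that, near $\mathcal C\times\mathcal C$, $\rho^2$ is analytic and has a positive definite Hessian in its first argument. Choose $\delta$ so that the open $\rho$-ball $B(p,2\delta)$ lies in $\mathcal C$. If $Q$ is carried by $B(p,\delta)$, then $F(p)<\delta^2$, while $F\ge\delta^2$ outside $B(p,2\delta)$. So $Q$ has a unique mean, which is a nondegenerate minimum. We call any nonempty open subset $\Omega$ of such a ball $B(p,\delta)$ *small*.

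Let $Q_1,\dots,Q_L$ be finitely supported distributions on a small set $\Omega$. For positive weights $w$, let $x(w)$ be the mean of $\sum w_iQ_i/\sum w_i$. It is analytic in $w$ by the implicit function theorem.

**Definition 3.1.** A *tower of size $q$* is a finite chain of fields starting from $\mathbb C(w)$, in which each step adjoins a root of a nonzero polynomial of degree at most $q$, or a radical of any order. The *width* $W(\rho,\Omega)$ is the least $q$ such that, for every choice of $L$ and $Q_1,\dots,Q_L$, the field $\mathbb C(w,\Pi(x(w)))$ embeds over $\mathbb C(w)$ in a tower of size $q$. It is infinite if there is no such $q$. We define $W^*(\rho,\Omega)$ in the same way with $A$ in place of $\Pi$.

Since $\Pi$ is a rational function of $A$, we have $W\le W^*$. Consider a formula for the mean that first forms averages $\int f\,dQ$ of arbitrary functions, and then uses finitely many arithmetic operations, radicals and eigendecompositions of order at most $q$. If it is valid for all distributions on $\Omega$, then $W^*\le q$, because the averages are rational in $w$. Lower bounds on $W$ therefore exclude such formulas, however concentrated the data.

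*3.1. Galois groups and two model families.* Write $\mathfrak S_N$ and $\mathfrak A_N$ for the symmetric and alternating groups. A *section* of a group is a quotient of a subgroup. The first lemma is the standard argument behind Nistér et al. (2007) and Duff (2025).

**Lemma 3.1.** *Let $\theta$ lie in a tower of size $q$. If the Galois group of its minimal polynomial over $\mathbb C(w)$ has $\mathfrak A_N$ as a section, with $N\ge5$, then $q\ge N$.*

*Proof.* Replace each field of the tower by its normal closure over $\mathbb C(w)$. The Galois group of each step is then abelian or a subgroup of a direct power of $\mathfrak S_q$. A simple section of a finite group is a section of some factor in any subnormal series. Hence $\mathfrak A_N$ is a section of $\mathfrak S_q$. Then $N!/2\le q!$, which gives $q\ge N$. □

Let $\Phi_b(\eta)$ be a family of polynomials on $\mathbb C^d$, affine in a complex vector $b$. We say it has *type $N$* if there are $N$ distinct critical points of some $\Phi_{b_0}$, and finitely many loops at $b_0$, with the following two properties. Along each loop, these points continue as nondegenerate critical points and are permuted among themselves. The permutations generate a group containing $\mathfrak A_N$.

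**Lemma 3.2.** *(a) The family of all polynomials on $\mathbb C^d$ of degree at most three, without constant term, has type $2^d$.*

*(b) If $\kappa\ne0$ and $B$ is diagonal with distinct nonzero diagonal entries, the family*
$$\Phi_b(\eta)=\kappa(\eta'\eta)^2+\eta'B\eta+b'\eta$$
*has type $2d+1$.*

*Proof.* (a) Start at $\sum_j(\eta_j^3/3-\eta_j)$, whose critical points are the vertices of the cube $\{\pm1\}^d$. Fix $i$ and consider
$$\sum_{j\ne i}(\eta_j^3/3-\eta_j)+\delta(\eta_i^3/3-\lambda\eta_i),$$
where $\lambda$ is an affine function of the variables other than $\eta_i$. For $\delta\neq 0$ the critical equations are
$$\eta_j^2-1=\delta\eta_i\,\partial_j\lambda\quad(j\ne i),\qquad \eta_i^2=\lambda. \tag{3.1}$$
With $\lambda\equiv1$, we can lower $\delta$ from $1$ without moving the solutions.

The conditions $\lambda(v)=0$, for $v\in\{\pm1\}^{d-1}$, define distinct complex hyperplanes in the space of affine functions. Choose a loop at $\lambda\equiv1$ in their complement, with winding number one about a prescribed hyperplane and zero about the others. At $\delta=0$, system (3.1) has $2^d$ nonsingular solutions along the loop, and the loop interchanges just the two ends of one edge of the cube. The same holds for small $\delta>0$. Every edge arises in this way, and these transpositions generate $\mathfrak S_{2^d}$.

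(b) After rescaling $b$, the critical equations are $(\theta-a_i)\eta_i=b_i$, where $\theta=\eta'\eta$ and $a_i=-B_{ii}/(2\kappa)$. If all $c_i=b_i^2$ are nonzero, critical points correspond to the $2d+1$ roots of
$$\theta-\sum_i\frac{c_i}{(\theta-a_i)^2}=0. \tag{3.2}$$
The Hessian is a multiple of $\operatorname{diag}(\theta-a_i)+2\eta\eta'$. The determinant of this matrix is $\prod(\theta-a_i)$ times the derivative of the left side of (3.2). So simple roots give nondegenerate critical points.

For small $c$ there is one root near $0$, and a pair $a_i\pm\sqrt{c_i/a_i}\,(1+o(1))$ for each $i$. Turning $c_i$ once about zero swaps the $i$th pair and fixes the other roots.

Next fix $i$. The three roots of $\theta(\theta-a_i)^2=c_i$ are permuted transitively by loops in $c_i$. These loops may be chosen to avoid the critical values and the points $a_j(a_j-a_i)^2$. Run them with all other $c_j$ sufficiently small. Then the $j$th pair stays simple and near $a_j$ for each $j\ne i$.

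Combining these loops with the swaps, we obtain every permutation of the $i$th pair and the root near $0$, with all other roots fixed. As $i$ varies, these generate $\mathfrak S_{2d+1}$. Finally, a loop in $c$ run twice lifts to a loop in $b$, and the squares generate $\mathfrak A_{2d+1}$. □

A Galois group computation close to part (b), for a different cubic system, appears in Theorem 21.7 of arXiv:2612.14647.

*3.2. From a model family to the mean.* Let $\Omega$ be small, and let $\Omega_0\subset\Omega$ be an open $\rho$-ball with center $x_0$. Let $\Gamma\subset O(n)$ be a finite group fixing $x_0$, and let $X$ be the manifold of $\Gamma$-fixed shapes near $x_0$. Let $\mathcal F$ be the complex span of the constants and the germs at $x_0$ of $\rho^2(\cdot,y)|_X$, for $y\in\Omega_0$. We extend these germs, and $\Pi$, holomorphically to the complexification of $X$.

**Proposition 3.1.** *Let $(\eta,\zeta)$ be holomorphic coordinates on $X$ centered at $x_0$, with $\partial\Pi/\partial\eta$ injective at $x_0$. Let $F_{\epsilon,b}$ lie in a fixed finite dimensional subspace of $\mathcal F$ and be affine in $b$. Suppose that for some $a>1$, as $\epsilon\downarrow0$,*
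$$F_{\epsilon,b}(\epsilon\eta,\epsilon^a\zeta)\longrightarrow\Phi_b(\eta)+H(\zeta-\chi(\eta)) \tag{3.3}$$
*uniformly on compact sets of $(b,\eta,\zeta)$. Here $H$ is a nondegenerate quadratic form, $\chi$ is a polynomial map, and $\Phi_b$ has type $N\ge5$. Then $W(\rho,\Omega)\ge N$.*

*Proof.* Differentiating the identity $d_1\rho^2(x,x)=0$ shows that $y\mapsto d_1\rho^2(x_0,y)$ has an invertible derivative at $x_0$. So we can choose $y_1=x_0,y_2,\dots,y_L\in\Omega_0$ such that the functions $f_i=\rho^2(\cdot,y_i)|_X$ have differentials spanning the cotangent space at $x_0$. Adding points, we may assume that, up to a constant, $F_{\epsilon,b}=\sum w_if_i$ with $w=w_\epsilon(b)$ affine in $b$.

Let $Q_i$ be uniform on the $\Gamma$-orbit of $y_i$. Its Fréchet function restricts to $f_i$ on $X$. By uniqueness, the mean $x(w)$ is fixed by $\Gamma$.

Take a complex coordinate ball $\mathcal B$ about $x_0$ on which the $f_i$ and $\Pi$ are holomorphic and the $df_i$ span. Then
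$$\mathcal N=\Big\{(x,w)\in\mathcal B\times\mathbb C^L:\ \sum w_i\,df_i(x)=0\Big\}$$
is a vector bundle over $\mathcal B$, and hence a connected complex manifold. Near $(x_0,(1,0,\dots,0))$ it is the graph of a holomorphic function of $w$, which equals $x(w)$ for positive $w$.

Suppose $W(\rho,\Omega)=q<\infty$. For a linear functional $\ell$ on matrices, let $P(w,\tau)$ be the minimal polynomial of $\ell(\Pi(x(w)))$, with denominators cleared. The identity theorem gives
$$P(w,\ell(\Pi(x)))=0\quad\text{on all of }\mathcal N. \tag{3.4}$$

Each nondegenerate critical point $\eta$ of $\Phi_b$ gives a nondegenerate critical point $(\eta,\chi(\eta))$ of the limit in (3.3). Derivatives converge in (3.3), since the functions are holomorphic. By compactness of the loops and the implicit function theorem, for a fixed small $\epsilon$ the loops $w_\epsilon(b)$ carry $N$ nondegenerate critical points in $\mathcal B$ and permute them as in the model.

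These points have distinct values of $\Pi$ at the base point, because
$$\epsilon^{-1}\{\Pi(\epsilon\eta,\epsilon^a\zeta)-\Pi(x_0)\}\to(\partial\Pi/\partial\eta)\,\eta.$$
Choose $\ell$ to separate these values.

All this persists under small perturbations of the loops and their common base point. We may therefore move them off the complex hypersurface where the discriminant or the leading coefficient of $P$ vanishes. By (3.4), the loops then preserve a set of $N$ roots of $P$ and induce on it a group containing $\mathfrak A_N$. Analytic continuation along a loop is an automorphism of the splitting field over $\mathbb C(w)$ (see Harris (1979)). Lemma 3.1 gives $q\ge N$. □

## 4 Reflection Shape Spaces $R\Sigma_m^k$

We first compute the mean for a separable distance. Write $g_{[1]}\ge\dots\ge g_{[m]}$ for the ordered values of the $g_j$.

**Theorem 4.1.** *Let $k>m$, let $\rho$ be separable, and let $G$ and each $\alpha(s,\cdot)$ be $Q$-integrable. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mu=\int G\,dQ$, put $\lambda_{n+1}=-\infty$, and define*
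$$\psi(s)=\int\alpha(s,t)\,dQ-2\sum_{j=1}^m g_{[j]}(s)\lambda_j,\qquad s\in\Delta.$$

*(a) A shape $x$ is a mean of $Q$ if and only if its spectrum $s$ minimizes $\psi$ and*
$$G(x)=\sum_{j=1}^m g_{[j]}(s)E_jE_j' \tag{4.1}$$
*for some orthonormal vectors $E_j$ with $\mu E_j=\lambda_jE_j$. Each such choice of $s$ and $E_1,\dots,E_m$ determines exactly one shape.*

*(b) There is a unique mean if and only if $\psi$ has a unique minimizer $s$, $\lambda_m>\lambda_{m+1}$, and $g_{[j]}(s)=g_{[j+1]}(s)$ whenever $j<m$ and $\lambda_j=\lambda_{j+1}$.*

*Proof.* Identity (2.4) follows from (2.1). So $G$ maps the shapes with spectrum $s$ bijectively onto the symmetric matrices with eigenvalues $g_1(s),\dots,g_m(s),0,\dots,0$. Also
$$F(x)=\int\alpha(s,t)\,dQ-2\operatorname{tr}(G(x)\mu).$$
For symmetric matrices, $\operatorname{tr}(G\mu)\le\sum\lambda_j(G)\lambda_j(\mu)$. Equality holds exactly when one orthonormal basis diagonalizes both with the eigenvalues in nonincreasing order (Theobald (1975)). Thus $F(x)\ge\psi(s)$, with equality exactly for (4.1). This proves (a).

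The matrix (4.1) is independent of the eigenbasis exactly when the sequence $g_{[1]}(s),\dots,g_{[m]}(s),0,\dots,0$ is constant on each block of equal $\lambda_j$. This proves (b). □

**Corollary 4.1.** *Let $Q$ be any distribution on $R\Sigma_m^k$, let $r>0$, and let $\bar\lambda=m^{-1}\sum_{j\le m}\lambda_j$. For the embeddings $G=A^r/\operatorname{tr}A^r$ and $G=A^r/\|A^r\|$, the extrinsic means are the shapes with Gram matrices proportional to*
$$\sum_{j\le m}\Big(\lambda_j-\bar\lambda+\frac1m\Big)^{1/r}E_jE_j'\qquad\text{and}\qquad\sum_{j\le m}\lambda_j^{1/r}E_jE_j',$$
*respectively. In both cases a mean exists, and it is unique if and only if $\lambda_m>\lambda_{m+1}$.*

*Proof.* Up to a constant, $\psi=\sum_{j\le m}(g_j-\lambda_j)^2$. Here $g$ ranges over the positive nonincreasing vectors with $\sum g_j=1$ in the first case, and with $|g|=1$ in the second. An average of positive semidefinite matrices of rank $m$ has $\lambda_m>0$. In the first case also $\bar\lambda\le1/m$. So the nearest point to $(\lambda_1,\dots,\lambda_m)$ on the hyperplane, or on the sphere, is admissible. Now apply Theorem 4.1. □

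**Remark 4.1.** The first formula with $r=1$ is that of Bhattacharya (2008), who noted that the rescaling rule of Dryden et al. (2008) does not give the extrinsic mean for the Gram embedding. The second formula with $r=1$ shows that their rule does give an extrinsic mean when it is applied to the average of $A/\|A\|$.

**Theorem 4.2.** *Let $k\ge\max(2m+4,m+10)$, let $\rho$ be an analytic distance on $R\Sigma_m^k$, and let $\Omega$ be any small set.*

*(a) If $\rho$ is separable, then $W(\rho,\Omega)=k-1$.*

*(b) If $\rho$ is quadratic but not separable, then $W(\rho,\Omega)\ge2k-2m-3$.*

*(c) If $\rho$ is not quadratic, then $W(\rho,\Omega)\ge2^{\lfloor(k-m-1)/3\rfloor}$.*

*In particular, if also $2^{\lfloor(k-m-1)/3\rfloor}\ge k$, then $W(\rho,\Omega)\ge k-1$, with equality if and only if $\rho$ is separable.*

The three parts are proved in the next three subsections.

*4.1. Separable distances.* By Theorem 4.1, $\Pi(x(w))$ is a spectral projection of $\mu(w)=\sum w_i\int G\,dQ_i$. It is rational in $\mu(w)$ and its eigenvalues on any open set where their multiplicities are constant. So $W\le n$.

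For the reverse inequality, note that an open piece of an $SO(n)$-orbit of matrices has the same linear span as the whole orbit, by analyticity. The matrix $G(y)$ is neither scalar nor traceless, so that span consists of all symmetric matrices. Choose point masses $Q_i$ in $\Omega$ whose images under $G$ form a basis.

Then $\mu(w)$ is a generic symmetric matrix. Its characteristic polynomial has Galois group $\mathfrak S_n$: starting from a diagonal matrix with distinct entries, a complex loop in one off-diagonal entry interchanges any two given eigenvalues. This group acts faithfully on the conjugates of $\operatorname{tr}(\Pi\mu)=\lambda_1+\dots+\lambda_m$. Lemma 3.1 gives $W\ge n$, proving (a). □

*4.2. Quadratic distances that are not separable.* Here $\dim\mathcal G\ge2$ by Proposition 2.1. Take $x_0\in\Omega$ whose spectrum $s^0$ has distinct entries. Choose an orthonormal basis $e_1,\dots,e_n$ whose first $m$ vectors are its axes. Put
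$$V_1=\operatorname{span}(e_{m+1},\dots,e_{n-1}),\qquad d=\dim V_1=k-m-2.$$
For a set $I\subset\{1,\dots,m\}$ to be chosen, let $\Gamma$ be generated by the sign changes of $e_n$ and of the $e_i$ with $i\le m$, $i\notin I$. Then, near $x_0$,
$$X=\{[s,U]:\ u_i=e_i\text{ for }i\notin I,\ \ u_j\perp e_n\text{ for all }j\}.$$

Define $\mathcal F^*$ like $\mathcal F$, but with $y$ ranging over all of $M$. Every element of $\mathcal F^*$ has the same Taylor polynomial of degree four at $x_0$ as some element of $\mathcal F$. Indeed, a linear functional that annihilates this Taylor polynomial of $\rho^2(\cdot,y)|_X$ for $y\in\Omega_0$ does so for all $y$, by analyticity and connectedness of $M$. Below we divide by $\epsilon^4$ and scale each coordinate by $\epsilon$ or $\epsilon^2$. Terms of degree five or more disappear in the limit, so we may work in $\mathcal F^*$.

Let $v\perp e_n$ be a unit vector. Take two shapes $y,\tilde y$ with spectrum $t$ that differ only in their $l$th axes, which are $v$ and $e_n$ respectively. On $X$,
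$$\rho^2(x,\tilde y)-\rho^2(x,y)=2\sum_j\beta_{jl}(s,t)(u_j'v)^2.$$
Taking linear combinations gives
$$\sum_{j\in I}g_j(s)\,u_j'Su_j\in\mathcal F^* \tag{4.2}$$
for every $g\in\mathcal G$ and every symmetric $S$ on $\operatorname{span}(e_j:j\in I)\oplus V_1$.

Let $\phi(s)$ be the squared distance from $x_0$ to the shape with spectrum $s$ and axes $e_1,\dots,e_m$. On $X$,
$$\rho^2(x,x_0)-\phi(s)=-2\sum_{j,l\in I}\beta_{jl}(s,s^0)\{(u_j'e_l)^2-\delta_{jl}\,u_j'u_j\}. \tag{4.3}$$
The function $\phi$ vanishes to second order at $s^0$, and its quadratic part $\phi_2$ is positive definite on $\{\sigma:\sum\sigma_j=0\}$. Let $B=\operatorname{diag}(1,\dots,d)$, acting on $V_1$.

*Case 1: for some $j$, the space $\{g_j:g\in\mathcal G\}$ has dimension at least two.* The ratio of two independent members is not constant on any open set. So we can choose $x_0$ such that the space contains functions $h,\tilde h$ with
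$$h(s^0)=1,\qquad \tilde h(s^0)=0,\qquad \ell=d\tilde h(s^0)\ne0.$$
Take $I=\{j\}$ and write $u_j=\sqrt{1-v'v}\,e_j+v$ with $v\in V_1$. By (4.2) and (4.3), $\phi\in\mathcal F^*$. So $\mathcal F^*$ contains
$$F_{\epsilon,b}=\epsilon^{-4}\Big[\phi(s)+\tilde h(s)v'v+h(s)\big(\epsilon^2v'Bv+\epsilon^3\sqrt{1-v'v}\;b'v\big)\Big].$$
With $v=\epsilon\eta$ and $s=s^0+\epsilon^2\sigma$, this converges to
$$\phi_2(\sigma)+\ell(\sigma)\eta'\eta+\eta'B\eta+b'\eta.$$
Completing the square turns the first two terms into
$$\phi_2(\sigma-\sigma_0\,\eta'\eta)-\phi_2(\sigma_0)(\eta'\eta)^2,$$
with $\sigma_0$ real and nonzero. The derivative of $\Pi$ in the direction $v$ is $e_jv'+ve_j'$, which is injective in $v$. Lemma 3.2(b) and Proposition 3.1 give $W\ge2d+1$.

*Case 2: each space $\{g_j:g\in\mathcal G\}$ is a line.* By Proposition 2.1(c), the $j$th line has a generator $h_j$ with $h_j(s^0)=1$. Since $\dim\mathcal G\ge2$, there are two indices at which the coefficients of the $h_j$ can be prescribed independently. Call them $1$ and $2$, and take $I=\{1,2\}$.

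By (4.2), $h_j(s)u_j'Su_j\in\mathcal F^*$ for $j=1$ and $j=2$ separately. Each $\beta_{jl}(\cdot,s^0)$ is a multiple of $h_j$, so (4.3) again gives $\phi\in\mathcal F^*$.

Write $u_j=u_{j1}e_1+u_{j2}e_2+v_j$ with $v_j\in V_1$. Then $(s,u_{12},v_1,v_2)$ are coordinates on $X$, and $\mathcal F^*$ contains
$$F_{\epsilon,b}=\epsilon^{-4}\Big[\phi+h_1u_{12}^2+h_2u_{21}^2+\sum_{j=1}^2h_j\big(\epsilon^2v_j'Bv_j+\epsilon^3u_{jj}\,b_j'v_j\big)\Big].$$
Put $s=s^0+\epsilon^2\sigma$, $u_{12}=\epsilon^2\theta$ and $v_j=\epsilon\eta_j$. Orthogonality of $u_1$ and $u_2$ gives $u_{21}=-\epsilon^2(\theta+\eta_1'\eta_2)+O(\epsilon^4)$. Hence $F_{\epsilon,b}$ converges to
$$\phi_2(\sigma)+2\big(\theta+\tfrac12\eta_1'\eta_2\big)^2+\tfrac12(\eta_1'\eta_2)^2+\sum_{j=1}^2(\eta_j'B\eta_j+b_j'\eta_j).$$
Substitute $\eta_1=\xi_1+\mathrm i\xi_2$ and $\eta_2=\xi_1-\mathrm i\xi_2$. The last two terms become the family of Lemma 3.2(b) in $2d$ variables, with $\kappa=1/2$ and diagonal matrix $2B\oplus(-2B)$. The derivative of $\Pi$ is injective in $(v_1,v_2)$, as before. So $W\ge4d+1$.

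In both cases $W\ge2d+1=2k-2m-3$, proving (b). □

*4.3. Nonquadratic distances.* Part (c) follows from Proposition 2.1(a) and the next result, which needs only a regular distance and holds on both shape spaces.

**Proposition 4.1.** *Let $k\ge\max(2m+4,m+10)$, and let $\rho$ be a regular distance on $R\Sigma_m^k$ or $\Sigma_{0m}^k$. If $\rho$ is nonquadratic at a point of the small set $\Omega$, then $W(\rho,\Omega)\ge2^d$, where $d=\lfloor(k-m-1)/3\rfloor$.*

*Proof.* Choose $x_0=[s,U]$ and $y=[t,V]$ with $\|C\|_{op}<1$ and $D_C^3R\ne0$, so close to that point that some ball $\Omega_0\subset\Omega$ centered at $x_0$ contains $y$. Take $\Gamma$ trivial. After a change of basis, $U=(I,0)$ and $V=(C',Z)$. Here $Z$ has $r=n-m\ge m+3$ columns, and $ZZ'=I-C'C$ is positive definite.

Use the chart with preshapes
$$z=D\,\big((I-YY')^{1/2},\,Y\big),$$
where $D$ is symmetric and near $D_0=\operatorname{diag}(\sqrt s)$, $\operatorname{tr}D^2=1$, and $Y$ is a small $m\times r$ matrix with columns $Y_i$. The group $O(r)$ acts by $Y\mapsto YO$. It fixes $x_0$, so it preserves $\Omega_0$ and $\mathcal F$.

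Let $L_\nu$ be the space of forms of degree $\nu$ that agree with some element of $\mathcal F$ up to terms of higher degree. We saw in the proof of Proposition 3.1 that $L_1$ contains all linear forms.

*Step 1: cubic forms.* At $D=D_0$,
$$\rho^2(x,y)=R\big(s,t,(I-YY')^{1/2}C+YZ'\big).$$
Take $Y=(\tau_1a_1,\tau_2a_2,\tau_3a_3,0,\dots,0)$ with $a_i\in\mathbb R^m$. Since $YY'$ involves only the squares $\tau_i^2$, the coefficient of $\tau_1\tau_2\tau_3$ is
$$\gamma(a_1,a_2,a_3)=D_C^3R\,[a_1Z_1',\,a_2Z_2',\,a_3Z_3'].$$

By replacing $Z$ with $ZO$, we can give its columns $Z_1,Z_2,Z_3$ any sufficiently small values. Indeed, $ZZ'-\sum_{i\le3}Z_iZ_i'$ is then positive definite and can be supplied by $m$ further columns. Matrices of rank one span all matrices, so we can arrange that $\gamma\ne0$.

Now take the part of $\rho^2(\cdot,y)$ that is odd in each of $Y_1,Y_2,Y_3$. It lies in $\mathcal F$, and it equals $\gamma(Y_1,Y_2,Y_3)$ up to terms of degree four or more in all the coordinates. Permuting columns gives
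$$\gamma(Y_i,Y_j,Y_l)\in L_3\quad\text{for distinct }i,j,l. \tag{4.4}$$

*Step 2: quadratic forms.* Given $a\in\mathbb R^m$ and $l\le r$, let $e_l$ be the $l$th basis vector of $\mathbb R^r$ and put
$$O_\tau=\exp\Big(\tau\begin{pmatrix}0&ae_l'\\-e_la'&0\end{pmatrix}\Big).$$
At $x_0$, this flow has velocity $a$ in $Y_l$ and zero in the other coordinates. For $f\in\mathcal F$ and small $\tau$, the function $x\mapsto f(xO_\tau)$ is in $\mathcal F$, because $\Omega_0$ is open. The Taylor polynomials of degree two of elements of $\mathcal F$ form a finite dimensional space. That space therefore contains the Taylor polynomial of the $\tau$-derivative at zero. Applied to the functions behind (4.4), this gives
$$\gamma(Y_i,Y_j,a),\quad \gamma(Y_i,a,Y_j),\quad \gamma(a,Y_i,Y_j)\ \in L_2\quad\text{for }i\ne j. \tag{4.5}$$

*Step 3: a Hessian with a large kernel.* The quadratic part $H_*$ of $\rho^2(\cdot,x_0)$ is positive definite and invariant under signed permutations of the $Y_i$. It is therefore a form in the $D$-coordinates plus $\sum_i h(Y_i)$, with $h$ positive definite.

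For $\xi=(\xi^1,\xi^2,\xi^3)\in\mathbb R^{3m}$, put $|\xi|^2=\sum_\nu h(\xi^\nu)$ and $T(\xi)=\gamma(\xi^1,\xi^2,\xi^3)$. Let $\xi_*=(a_1,a_2,a_3)$ maximize $T$ on the unit sphere, and rescale $\gamma$ so that $T(\xi_*)=1$. Define
$$T_2(\xi)=\gamma(\xi^1,\xi^2,a_3)+\gamma(\xi^1,a_2,\xi^3)+\gamma(a_1,\xi^2,\xi^3).$$
For $v\perp\xi_*$ we have $T(\xi_*+\tau v)\le(1+\tau^2|v|^2)^{3/2}$. Comparing the terms in $\tau$ and $\tau^2$ gives $dT(\xi_*)v=0$ and $T_2(v)\le\frac32|v|^2$. Also $T_2(c\,\xi_*+v)=3c^2+2c\,dT(\xi_*)v+T_2(v)$. So, for $\xi=c\,\xi_*+v$,
$$|\xi|^2-\tfrac13T_2(\xi)=|v|^2-\tfrac13T_2(v)\ge\tfrac12|v|^2. \tag{4.6}$$

Group the first $3d$ columns as $\xi_i=(Y_{3i-2},Y_{3i-1},Y_{3i})$, and set
$$H=H_*-\tfrac13\sum_{i=1}^dT_2(\xi_i).$$
By (4.5), $H\in L_2$. By (4.6), $H$ is positive semidefinite, and its kernel $K$ is given by $\xi_i=\eta_i\xi_*$ for $i\le d$, with all other coordinates zero. On $K$,
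$$\gamma(Y_{3i-2},Y_{3j-1},Y_{3l})=\eta_i\eta_j\eta_l,\qquad\gamma(Y_{3i-2},Y_{3j-1},a_3)=\eta_i\eta_j$$
for all $i,j,l\le d$, distinct or not. Thus, for $\nu=1,2,3$, every form of degree $\nu$ on $K$ is the restriction of an element of $L_\nu$.

*Step 4: the limit.* Let $\zeta$ be linear coordinates on a complement of $K$, on which $H$ is positive definite. Choose $f_0\in\mathcal F$ with leading form $H$.

Let $\Phi_b$ be any polynomial on $K$ of degree at most three without constant term. For $\nu=1,2,3$, choose $f_\nu\in\mathcal F$ with no terms of degree below $\nu$, whose part of degree $\nu$ restricts on $K$ to that of $\Phi_b$. For $\nu=3$, first subtract from the target the restriction of the cubic part of $f_0$. These choices can be made affine in the coefficients $b$. Then
$$\epsilon^{-3}\big(f_0+f_3+\epsilon f_2+\epsilon^2f_1\big)(\epsilon\eta,\epsilon^{3/2}\zeta)=\Phi_b(\eta)+H(\zeta)+O(\epsilon^{1/2}).$$
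The upper right block of $\Pi$ is $(I-YY')^{1/2}Y$, so $\partial\Pi/\partial\eta$ is injective. Since $d\ge3$, Lemma 3.2(a) and Proposition 3.1 give $W\ge2^d$. □

## 5 Kendall's Shape Spaces and Procrustes Means

Analytic equivariant embeddings of $\Sigma_{0m}^k$ exist in every dimension. One can, for instance, append to $z'z$ the exterior product of the rows of $z$. Blum-Smith et al. (2025) use a modification of this map to embed configurations modulo rotations with low distortion. The next theorem shows that, for $m\ge3$ and large $k$, no analytic equivariant embedding has a mean given by a formula like the planar one.

**Theorem 5.1.** *Let $m\ge3$ and $k\ge\max(2m+4,m+10)$. Then*
$$W(\rho,\Omega)\ge2^{\lfloor(k-m-1)/3\rfloor}$$
*for every small set $\Omega$, in each of the following cases.*

*(a) $\rho$ is any analytic distance on $\Sigma_{0m}^k$.*

*(b) $\rho$ is the full Procrustes, partial Procrustes (Ziezold) or geodesic distance on $\Sigma_{0m}^k$ or $R\Sigma_m^k$.*

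*Proof.* Part (a) follows from Propositions 2.1(b) and 4.1.

In (b), $\rho^2=\varphi(c)$, where $c$ is the cosine of the geodesic distance and $\varphi(c)$ is $1-c^2$, $2-2c$ or $\arccos^2c$. For preshapes $z,\tilde z$ with $\det z\tilde z'>0$, $c$ is the sum $\|z\tilde z'\|_*$ of the singular values (see Dryden and Mardia (1998)). This sum is analytic on invertible matrices. Each $\varphi$ is analytic at $1$, with $\varphi'(1)=-2$. Hence the three distances are regular.

Suppose one of them fails to be nonquadratic at a shape with spectrum $s$, and put $D_0=\operatorname{diag}(\sqrt s)$. By analytic continuation, $\varphi(\|D_0CD_0\|_*)$ is a polynomial of degree at most two on the connected set $\{\det C>0,\ \|C\|_{op}<1\}$. It is invariant under sign changes of two rows or two columns. As $m\ge3$, it contains only a constant and squares. For positive diagonal $C$, this gives
$$\varphi\Big(\sum_js_jc_{jj}\Big)=b_0+\sum_jb_jc_{jj}^2.$$
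A mixed derivative shows that $\varphi''=0$. The left side is then affine and nonconstant, while the right side has no linear term. This is a contradiction, so Proposition 4.1 applies. □

## 6 Upper Bounds and Examples

For polynomial distances, the division in Theorem 4.2 separates polynomial from exponential growth of the width.

**Proposition 6.1.** *Let $n\ge2m$, and let $\rho$ be regular. Suppose that, for each $t$, $R$ is a polynomial of degree at most $\delta$, where $\delta\ge2$, in the $\sqrt{s_j}$ and the $c_{jl}$. Put $p=(m+1)(m+2)/2$. If $\Omega$ is a sufficiently small neighborhood of a shape with distinct $s_j$, then*
$$W^*(\rho,\Omega)\le\begin{cases}\max(n,\delta^{m+1})&\text{if $\rho$ is separable},\\ (2\delta)^p\binom{mn+p}{p}&\text{if $\rho$ is quadratic},\\ \delta^{mn+p}&\text{in all cases}.\end{cases}$$

*Proof.* Put $r_j=\sqrt{s_j}$, and write the Lagrange equations for the Fréchet function under the constraints $|r|^2=1$ and $UU'=I$. The unknowns are the $mn$ entries of $U$ and $p$ further variables, namely $r$ and the multipliers. The mean is a nondegenerate minimum with distinct $s_j$, so it gives a nonsingular solution.

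This solution is algebraic over $\mathbb C(w)$, and its conjugates are also nonsingular solutions. Each equation has degree at most $\delta$. Bézout's theorem bounds the degree of the field extension by $\delta^{mn+p}$, and a primitive element generates it in one step.

In the quadratic case, the $mn$ equations obtained by differentiating in $U$ have bidegree at most $(1,\delta)$ in the two groups of unknowns. The other $p$ have bidegree at most $(2,\delta)$. By the multihomogeneous Bézout theorem (Morgan and Sommese (1987)), the number of nonsingular solutions is at most the coefficient of $x^{mn}y^p$ in $(x+\delta y)^{mn}(2x+\delta y)^p$. This is at most the stated bound.

In the separable case, Theorem 4.1 gives the axes from one eigendecomposition of order $n$. With the axes fixed, $r$ and one multiplier form a nonsingular solution of $m+1$ equations of degree at most $\delta$. □

Thus, for fixed $m$ and $\delta$ and large $k$, both widths in the three classes of Theorem 4.2 are respectively $k-1$, $O(k^p)$ and $2^{\Theta(k)}$ near such shapes. All three classes occur when $m\ge2$. The table gives an embedding in each, with the widths for $m=3$.

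| Embedding | Terms of $R$ involving $C$ | Class | $k=40$ | $k=100$ |
|---|---|---|---|---|
| $A$ | $-2\sum s_jt_lc_{jl}^2$ | separable | $39$ | $99$ |
| $(A,A^2)$ | $-2\sum(s_jt_l+s_j^2t_l^2)c_{jl}^2$ | quadratic, not separable | $\ge71$ | $\ge191$ |
| $A\otimes A$ | $-2(\sum s_jt_lc_{jl}^2)^2$ | not quadratic | $\ge4096$ | $\ge2^{32}$ |

**Remark 6.1.** The lower bounds concern exact algebraic formulas. They do not limit iterative approximation, which can be fast for concentrated data. We have not determined the exact widths in the second and third classes, and the classification makes no claim for $k<\max(2m+4,m+10)$.
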